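# How much to overpenalize, and how many folds to use

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations indicate that Mallows' $C_p$ and $V$-fold penalties predict better when multiplied by a factor larger than one, and that $V$-fold cross-validation can beat the leave-one-out. We prove both facts for nested models in Gaussian noise, and we compute the optimal tuning.

Let $D$ be the oracle dimension, and let the squared coefficients of the signal decay like $j^{-p}$. To leading order, the optimal overpenalization factor for $C_p$ is $1+0.97\,(1/6+1/p)(p/D)^{2/3}$, and the optimal number of folds is $0.51\,p^{1/3}D^{2/3}$. For a general decay profile, $V$-fold cross-validation improves on the leave-one-out at this order if and only if the logarithm of the profile has a positive second derivative at the oracle dimension. For polynomial decay, both optima can be attained from the data.

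These effects are too small to appear in the cube-root limit law of the selected dimension. We reach them by proving that this limit can be differentiated with respect to the parameters of the problem.

## 1. Introduction

Most model selection criteria for prediction aim at estimating the risk without bias. Penalized criteria such as AIC [1] and Mallows' $C_p$ [19] correct the empirical risk, while cross-validation [12, 24] splits the data. For small collections of models, this principle is optimal at first order (Shibata [22], Li [17]).

Arlot [2] stressed that it does not give the best finite-sample performance. In his experiments, multiplying an unbiased penalty by a factor $C>1$ lowers the risk. He also showed that $V$-fold cross-validation (VFCV) overpenalizes by the factor $1+1/(2(V-1))$. He inferred that the best $V$ should often be smaller than the sample size $n$, in agreement with the simulations of Breiman and Spector [8], and he introduced $V$-fold penalties so that $C$ and $V$ can be tuned separately. He left open the value of the best factor and its estimation from data. His later survey [3] still lists the latter as an open problem.

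Existing theory does not settle these questions. Larger penalties are known to be necessary for exponentially large collections (Birgé and Massart [7]) and useful in inverse problems (Cavalier and Golubev [10]), but the phenomenon of [2] already occurs for nested models in white noise. Saumard and Navarro [21] derive a correction of AIC from concentration inequalities, which yield upper bounds on the risk.

Concerning $V$, variance computations point towards large values (Burman [9], Arlot and Lerasle [4], O'Connell and Speiser [20]). Their link with the risk of the selected estimator is heuristic. Birgé, Magalhães and Massart [6] optimize an upper bound and find that $V$ should grow with the oracle dimension. The work closest to ours in method is that of Maillard [18], who approximates hold-out and incomplete $V$-fold criteria near the oracle by a convex function plus a Brownian motion.

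In this article, we expand the risk of the selected estimator far enough to locate its minimum in $C$ and in $V$. In units of $\sigma^2/n$, selection adds a term of order $D^{1/3}$ to the risk of the best model. The optimal tuning is decided at order $D^{-1/3}$. Berry–Esseen bounds for cube-root limits, such as those of Han and Kato [14], correspond here to a relative accuracy of about $D^{-1/3}$, whereas we need $o(D^{-2/3})$.

In Sect. 2, we determine the optimal number of folds (Thm. 1). The benefit of overpenalization and the cost of variability turn out to be of the same order, and we identify exactly when the former wins. In Sect. 3, we compute the optimal overpenalization factor for every $V$ and for $C_p$ (Thm. 2), and we show how to attain both optima from the data (Thm. 3). Sect. 4 gives numerical values and Sect. 5 discusses the results. Probabilistic tools are in App. A and proofs are in App. B.

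## 2. Performance of $V$-fold cross-validation

### 2.1. General framework

We observe $n$ independent sequences $Z_i=(s_j+\sigma e_{ij})_{j\ge1}$, where $s\in\ell^2$ and the $e_{ij}$ are independent standard Gaussian variables. The contrast is $\gamma(t,Z)=\|t\|^2-2\langle t,Z\rangle$, so the excess loss of $t$ is $\|t-s\|^2$.

For $m\in\{0,\dots,n\}$, the estimator $\widehat s_m$ minimizes the empirical risk $P_n\gamma$ over the sequences supported by the first $m$ coordinates. We measure a selection rule $\widehat m$ by its normalized risk
$$R=\frac n{\sigma^2}\,\mathbb E\|\widehat s_{\widehat m}-s\|^2 .$$

Split the sample into $V$ blocks of equal size. If $V$ does not divide $n$, regard the $Z_i$ as the increments of a Brownian motion with drift $s$ observed on $[0,n]$, and cut $[0,n]$ into $V$ equal intervals. The superscripts $(i)$ and $(-i)$ refer to the $i$-th block and to its complement. VFCV minimizes
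$$\mathrm{crit}_{\mathrm{VFCV}}(m)=\frac1V\sum_{i=1}^V P_n^{(i)}\gamma\big(\widehat s_m^{(-i)}\big),$$
and then refits the selected model on the whole sample. We denote its risk by $R_{\mathrm{CV}}(V)$, so that $R_{\mathrm{CV}}(n)$ is the risk of the leave-one-out. The risk of Mallows' penalty $2\sigma^2m/n$ is denoted by $R_{\mathrm{Mal}}$.

### 2.2. Signals with a regular envelope

Put $\theta_j=\sqrt n\,s_j/\sigma$. The normalized empirical coefficients are $Y_j=\theta_j+\xi_j$, with $\xi_j$ independent standard Gaussian variables. As checked in App. B.1, every procedure in this article selects
$$\widehat m=\operatorname*{arg\,max}_{0\le m\le n}\ \sum_{j\le m}\big(Y_j^2-\lambda W_j\big).\tag{1}$$
Here the $W_j$ are independent $\chi^2_{V-1}/(V-1)$ variables, independent of $Y$. VFCV corresponds to $\lambda=2+1/(V-1)$. Mallows' $C_p$ corresponds to $\lambda=2$ and $W_j=1$, which we treat as the case $V=\infty$.

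We make one assumption on the signal.

**(As)** We have $\theta_j^2=\omega_j^2\,f_n(j/D)$, where $D=D_n\to\infty$ and $D\le n/2$, and the following conditions hold.

- The envelope $f_n$ is nonincreasing, $f_n(1)=1$, $\sum_jf_n(j/D)<\infty$, and $f_n(1/D)$ is bounded by a power of $D$.
- On a fixed neighbourhood of $1$, $f_n$ is smooth and converges uniformly, with each of its derivatives, to a function $f$ such that $f'(1)<0$.
- The $\omega_j$ are i.i.d. with a fixed law, compactly supported in $(0,\infty)$, and $\mathbb E\omega_j^2=1$. The signal is independent of the noise.

The main case is $\omega_j=1$, which gives a deterministic signal. Random $\omega_j$ allow the coefficients to be irregular around their envelope, and the risk is then also averaged over them. In both cases, $D$ is the oracle dimension up to rounding. Three parameters will matter:
$$a=\frac{|f'(1)|}{D},\qquad \beta=\frac{f''(1)}{f'(1)^2},\qquad \kappa=\operatorname{Var}(\omega_1^2).$$
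Notice that $\beta>1$ if and only if $(\ln f)''(1)>0$.

**Example (polynomial decay).** Let $\sigma$ be fixed and $s_j^2=\omega_j^2\psi(j)$, with $\psi(x)$ proportional to $x^{-p}$ and $p>1$. More generally, $\psi$ may be any smooth decreasing function with $x^k\psi^{(k)}(x)/\psi(x)\to(-p)\cdots(-p-k+1)$ for each $k\ge1$. Then (As) holds with $n\psi(D)=\sigma^2$ and $f(x)=x^{-p}$, so that
$$a=p/D,\qquad \beta=1+1/p .$$

Let $\mathsf Z$ be the maximizer of $\mathbb B(u)-u^2$, where $\mathbb B$ is a two-sided Brownian motion. Its law is Chernoff's distribution [11], and $\mathbb E\mathsf Z^2\approx0.26356$ [13]. For $2\le V\le\infty$, define
$$v=6+\kappa+\frac8{V-1},\qquad \beta_V=\frac12+\frac{2-\kappa}v,\qquad G_V=\frac43\Big(1+\frac{2-\kappa}v\Big)(2v^2)^{1/3}\,\mathbb E\mathsf Z^2 .$$
We always have $\beta_V\le5/6$ and $G_V>0$. When $\kappa=0$, $\beta_\infty=5/6$ and $G_\infty\approx1.949$.

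**Theorem 1.** *Assume (As). For every sequence $V=V_n\to\infty$,*
$$R_{\mathrm{CV}}(V)-R_{\mathrm{Mal}}=\frac1{2a(V-1)^2}-\frac{G_\infty(\beta-1)}{a^{1/3}(V-1)}+o\Big(\frac D{V^2}+D^{-1/3}\Big).\tag{2}$$
*If $\beta>1$, every minimizer of $R_{\mathrm{CV}}$ over $\{2,\dots,n\}$ is equivalent to*
$$V^\star=1+\frac{a^{-2/3}}{G_\infty(\beta-1)},$$
*and*
$$R_{\mathrm{CV}}(n)-\min_VR_{\mathrm{CV}}(V)\sim\tfrac12G_\infty^2(\beta-1)^2a^{1/3}.$$
*If $\beta\le1$, this difference is $o(D^{-1/3})$.*

### 2.3. How to choose $V$

Theorem 1 has three consequences.

- For every signal with polynomial decay, the leave-one-out is strictly suboptimal once $n$ is large. When $\kappa=0$, the best choice is $V^\star\approx0.513\,p^{1/3}D^{2/3}$, which is much smaller than $n$.
- The optimum is asymmetric. If $V/V^\star$ tends to a finite limit larger than $1/2$, VFCV eventually beats the leave-one-out. If the limit is positive and smaller than $1/2$, it is eventually worse.
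- The threshold $\beta=1$ does not depend on $\kappa$. The shape of the envelope alone decides whether fewer folds help.

## 3. Optimal overpenalization

### 3.1. Definition of $V$-fold penalties

The $V$-fold penalty of [2], with overpenalization factor $C\ge0$, is
$$\mathrm{pen}(m)=\frac{C(V-1)}V\sum_{i=1}^V\big(P_n-P_n^{(-i)}\big)\gamma\big(\widehat s_m^{(-i)}\big).$$
Minimizing $P_n\gamma(\widehat s_m)+\mathrm{pen}(m)$ gives (1) with $\lambda=2C$. We denote the resulting risk by $R_{\mathrm{pen}}(C,V)$. The case $C=1$ is Burman's corrected VFCV [9], and $V=\infty$ stands for $C$ times Mallows' penalty.

### 3.2. Expansion of the risk

**Theorem 2.** *Assume (As), and let $V=V_n\in\{2,3,\dots,\infty\}$ be arbitrary. For every sequence $C=C_n\to1$,*
$$R_{\mathrm{pen}}(C,V)-R_{\mathrm{pen}}(1,V)=\frac{2(C-1)^2}a-\frac{2G_V(\beta-\beta_V)(C-1)}{a^{1/3}}+o\big(D(C-1)^2+D^{-1/3}\big).\tag{3}$$
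*Define*
$$C^\star=1+\tfrac12G_V(\beta-\beta_V)\,a^{2/3}.$$
*A sequence $C_n\ge0$ attains $\inf_{C\ge0}R_{\mathrm{pen}}(C,V)$ within $o(D^{-1/3})$ if and only if $C_n=C^\star+o(D^{-2/3})$. Its gain over $C=1$ is*
$$\tfrac12G_V^2(\beta-\beta_V)^2a^{1/3}+o(D^{-1/3}).$$

Let us comment on this result.

1. Overpenalizing strictly helps, for every $V$, as soon as $\beta>5/6$. This covers every polynomial decay and every log-convex envelope. Underpenalizing helps when $\beta<\beta_V$.
2. The right size for $C-1$ is $D^{-2/3}$. A factor with $C-1$ of order $D^{-1/2}$, the relative size of the fluctuations of the ideal penalty, is asymptotically worse than no correction.
3. When $\kappa=0$ and $\beta>5/6$, $C^\star$ decreases with $V$. A more variable penalty should be inflated more.

The next result isolates the cost of variability.

**Proposition 1.** *Assume (As). For every sequence of integers $V\to\infty$,*
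$$R_{\mathrm{pen}}(1,V)-R_{\mathrm{Mal}}\sim\frac{G_\infty(1-\beta_\infty)}{a^{1/3}(V-1)} .\tag{4}$$

The factor $\beta-1$ in Thm. 1 is thus the benefit $\beta-\beta_\infty$ of overpenalization minus the cost $1-\beta_\infty$ of variability.

### 3.3. Choosing $C$ and $V$ from the data

**Algorithm 1.**

1. Compute the $W_i$ with two folds. For $K\in\{2,4\}$, let $j_K$ be the smallest $j\le n$ such that
$$\sum_{j-\lceil\sqrt j\,\rceil<i\le j}\big(Y_i^2-(K+1)W_i\big)\le0 .$$
2. Put $\widehat p=\ln2/\ln(j_2/j_4)$ and $\widehat D=j_2^2/j_4$.
3. On the block of indices defining $j_2$, let $\widehat r$ be the mean of the $Y_i^4$ divided by the squared mean of the $Y_i^2$. Put $\widehat\kappa=\max\{0,(9\widehat r-19)/4\}$.
4. Substitute $\widehat p/\widehat D$, $1+1/\widehat p$ and $\widehat\kappa$ for $a$, $\beta$ and $\kappa$ in $C^\star$ and $V^\star$. Let $\widehat C$ and $\widehat V$ be the nearest points of $[1,2]$ and $\{2,\dots,n\}$. If a step is undefined, take $\widehat C=1$ and $\widehat V=n$.

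This algorithm does not require the value of $\sigma$.

**Theorem 3.** *Consider the example of polynomial decay. The risk of $V$-fold penalization with factor $\widehat C$ is $\inf_CR_{\mathrm{pen}}(C,V)+o(D^{-1/3})$. The risk of cross-validation with $\widehat V$ folds is $\min_VR_{\mathrm{CV}}(V)+o(D^{-1/3})$.*

## 4. Numerical values

The table evaluates the formulas above for $p=2$ and $\kappa=0$. It does not come from a simulation.

| $D$ | $C^\star$, $V=2$ | $C^\star$, $V=5$ | $C^\star$, $V=10$ | $C^\star$, Mallows | $V^\star$ for VFCV |
|---|---|---|---|---|---|
| 16 | 1.31 | 1.21 | 1.18 | 1.16 | 5 |
| 54 | 1.14 | 1.09 | 1.08 | 1.07 | 10 |
| 250 | 1.05 | 1.03 | 1.03 | 1.03 | 27 |

The customary values $V=5$ and $V=10$ correspond to oracle dimensions of a few tens. For $D=16$, the predicted gain over $C_p$ is $0.42\,\sigma^2/n$, a little more than 1% of the risk. For comparison, a simulation with $C_p$ in [3] finds an optimal factor of $1.12$ and a gain of 1.5%.

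## 5. Discussion

### 5.1. Why overpenalization helps

The proof of Thm. 2 separates two effects. The first is a bias of the selected dimension. When the envelope is convex, the risk grows more slowly to the right of the oracle than to its left, and this pulls $\widehat m$ to the right.

The second effect concerns the accuracy of the selection. A larger penalty moves the selection to a region where the coefficients fall faster, so the criterion has a sharper minimum there.

Both effects are partly offset, because larger coefficients also make the criterion noisier. The balance gives $\beta-\beta_V$. The skewness of the $\chi^2$ law does not contribute at this order.

### 5.2. $V$-fold cross-validation *vs.* $V$-fold penalties

VFCV can overpenalize only by becoming more variable. With $V\gg D^{2/3}$ and $C=C^\star$, $V$-fold penalization avoids this cost. For polynomial decay with $\kappa=0$, its gain over the leave-one-out is then $(1+p/6)^2$ times the best gain of VFCV. In our setting, this proves the advantage of separating $C$ from $V$ that was advocated in [2].

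### 5.3. Other frameworks

Our results are asymptotic, and we give no rate for their remainders. The relative gain tends to zero like $D^{-4/3}$, so it matters mostly for moderate $D$.

The proofs use nested models and Gaussian noise. The regular histograms of [2] are not nested, and we do not claim the same exponents for them.

## Appendix A. Probabilistic tools

### A.1. Faces of a concave majorant

Consider a planar walk with $N$ steps $(w_j,y_j)$, where $w_j>0$. A *face* is the set of steps between two consecutive vertices of its least concave majorant. The counting argument below is classical (Spitzer [23], Baxter [5]).

**Lemma 2.** *Let the steps, possibly carrying additional marks, be i.i.d. Assume that almost surely distinct sets of steps have distinct slopes $\sum y_j/\sum w_j$. Let $\varphi(B)\ge0$ be a symmetric function of the marked steps in $B$, and put*
$$\alpha_q=\sum_{k\le N}k^{-1}\,\mathbb E\,\varphi(\{1,\dots,k\})^q .$$
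*Then $\mathbb E\big(\sum_{B\text{ face}}\varphi(B)\big)^{3/2}\le\alpha_{3/2}+\alpha_1+\alpha_1^2$.*

*Proof.* Condition on the unordered steps, and fix a subset of size $k$. Exactly one cyclic shift of each of its orderings stays below its chord. For each ordering of the other steps, there is exactly one place where the subset can be inserted as a face, namely where a line of the same slope supports that walk. Hence the subset is a face for $(k-1)!\,(N-k)!$ orderings.

Removing a face leaves the other faces unchanged. Two disjoint subsets of sizes $k$ and $k'$ are therefore both faces for $(k-1)!\,(k'-1)!\,(N-k-k')!$ orderings. Summing over subsets gives
$$\mathbb E\sum_B\varphi(B)^q=\alpha_q,\qquad \mathbb E\sum_{B\ne B'}\varphi(B)\varphi(B')\le\alpha_1^2 .$$
To conclude, use $(\sum\varphi)^{1/2}\le\varphi(B)^{1/2}+1+\sum_{B'\ne B}\varphi(B')$ for each face $B$. ∎

### A.2. Brownian motion with a parabolic drift

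**Lemma 3.** *Let $\widehat u$ maximize $\sqrt v\,\mathbb B(u)-bu^2/2-zu$, with $v,b>0$. Put $Q=(2v^2/b)^{1/3}\,\mathbb E\mathsf Z^2$. Then*
$$\tfrac b2\,\mathbb E\widehat u^2=Q+\frac{z^2}{2b},\qquad \mathbb E\big[\sqrt v\,\mathbb B(\widehat u)\big]=4Q .$$

*Proof.* By translation and scaling, $\widehat u+z/b$ has the law of $(4v/b^2)^{1/3}\mathsf Z$, which is symmetric. This gives the first identity and reduces the second to $z=0$.

In that case the expected maximum is proportional to $b^{-1/3}$, and its derivative in $b$ is $-\mathbb E\widehat u^2/2$. So it equals $3Q$, a known relation (see Janson [15]). Adding $\frac b2\mathbb E\widehat u^2=Q$ gives the result. ∎

### A.3. An invariance principle that can be differentiated

**The local walk.** Assume (As). Put $\varepsilon=D^{-1/3}$ and $\nu=V-1$. Let $t\in[0,1]$ and $W_j^t=1-t+tW_j$. Both $\nu$ and $t$ may depend on $n$, and we assume that $1/\nu$ and $t$ converge. The variables $(\omega_j,\xi_j,W_j)$ are now indexed by $j\in\mathbb Z$.

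Let $\pi=(x,y,z)$ range over a small closed box $\Pi$ centred at $(1,0,0)$. Define
$$\vartheta_j=\sqrt{(1-y)f_n(x+j/D)},\qquad \varsigma=\sqrt{1+y},\qquad \lambda=\vartheta_0^2+\varsigma^2+\varepsilon z,$$
$$Y_j=\vartheta_j\omega_j+\varsigma\xi_j,\qquad X_j=Y_j^2-\lambda W_j^t .$$
For an array $(A_j)$, write $A_B=\sum_{j\in B}A_j$. Let $A[k]$ be its two-sided partial sum, defined by $A[0]=0$ and $A[k]-A[k-1]=A_k$.

For $T$ a power of two, put $K_T=T\lceil\varepsilon^{-2}\rceil$ and $I_T=\{j:-K_T<j\le K_T\}$. Let $\widehat k_T$ maximize $X[k]$ over $|k|\le K_T$. Let $T_n$ be the smallest power of two above $\sqrt{\ln D}$, and write $\widehat k=\widehat k_{T_n}$.

**Admissible arrays.** If $\nu$ is finite and tends to infinity, set
$$e_j=\frac{1-\frac\nu2(W_j-1)^2}{W_j},$$
and otherwise set $e_j=0$. The vector
$$\eta_j=(\omega_j^2-1,\ \omega_j\xi_j,\ \xi_j^2-1,\ W_j-1,\ e_j)$$
is centred, its covariance converges, and each of its moments is bounded for large $n$.

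We call an array *admissible* if it has the form
$$A_j=q_0(\pi,\zeta,j/D,\varepsilon)+\langle q(\pi,\zeta,j/D,\varepsilon),\eta_j\rangle,\qquad q_0(\pi,\zeta,0,0)=0 .$$
Here $\zeta\in[-1,1]$ is an auxiliary parameter. The functions $q_0$ and $q$ are smooth, and they may depend on $n$ provided that they converge uniformly with each of their derivatives. The array $X$ is admissible, and so are the derivatives in $\pi$ and $\zeta$ of any admissible array.

**Proposition 4.** *Let $h$ be admissible, with coefficients that do not depend on the arguments $\zeta$ and $\varepsilon$. Define the following functions of $\pi$:*
$$b=-(1-y)f'(x),\quad v=\lim\operatorname{Var}X_0,\quad \Gamma=\lim\operatorname{Cov}(h_0,X_0),\quad d=\lim\partial_3q_0(\pi,0,0,0),$$
*where $\partial_3$ is the derivative in the argument $j/D$. Let $Q$ be as in Lemma 3. Then $g_n(\pi)=\varepsilon\,\mathbb E\,h[\widehat k]$ converges uniformly on $\Pi$ to*
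$$g(\pi)=\frac db\Big(Q+\frac{z^2}{2b}\Big)+\frac{4\Gamma Q}v .\tag{5}$$
*Moreover, the Lipschitz constant of $g_n-g$ on $\Pi$ tends to zero.*

Pointwise convergence is standard cube-root asymptotics [16]. The last assertion is the one we need. We prove it by averaging over a small rescaling of the data, which turns the derivative into a sum over faces.

*Proof.* Throughout, $n$ is large and $T\le T_n$. The letters $L$ and $c$ denote positive constants that do not depend on $n$, $\pi$, $T$, or the parameter $\delta$ of Step 3.

*Step 1: basic estimates.* Let $A$ be admissible. Since $|\mathbb EA_j|\le L\varepsilon T$ on $I_T$, the inequalities of Doob and Rosenthal give, for each fixed $r$,
$$\Big\|\sup_{\zeta}\max_{|k|\le K_T}\varepsilon|A[k]|\Big\|_r\le LT^2 .\tag{6}$$
The supremum over $\zeta$ is handled by integrating $\partial_\zeta A$.

Fix $T$ and let $\pi_n\to\pi$. Replacing $q(\pi_n,\zeta,j/D,\varepsilon)$ by $q(\pi_n,\zeta,0,0)$ changes $\varepsilon A[k]$ by $o(1)$ uniformly, by the same inequalities. Donsker's theorem then shows that the processes $(\zeta,u)\mapsto\varepsilon A[\lfloor u/\varepsilon^2\rfloor]$ converge in law for the uniform norm, jointly for finitely many arrays. Each limit is a Brownian motion in $u$ plus the drift $\partial_3q_0\,u^2/2+\partial_4q_0\,u$. The joint limit law depends only on $\pi$.

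Put $X_j^\zeta=e^{\varepsilon\zeta}Y_j^2-\lambda W_j^t$. This array is admissible, with limit process
$$\sqrt v\,\mathbb B(u)-bu^2/2-zu+\lambda_0\zeta u,\qquad \lambda_0=\lim\lambda>0 .\tag{7}$$

Let $\Omega_T$ be the event that $X^\zeta[k]<0$ for all $|\zeta|\le1$ and $K_T\le|k|\le K_{2T}$. By monotonicity, it suffices to check $\zeta=1$ for $k>0$ and $\zeta=-1$ for $k<0$. In that range, $\varepsilon\,\mathbb EX^\zeta[k]\le-cT^2+LT$. Bernstein's maximal inequality gives
$$\mathbb P(\Omega_T^c)\le Le^{-cT^3}.\tag{8}$$

By continuous mapping and (6), $g_{n,T}=\varepsilon\mathbb Eh[\widehat k_T]$ converges pointwise to a limit $g_T$. By (6) and (8), we may then let $T\to\infty$. The Brownian part of the limit of $h$ is $(\Gamma/v)\sqrt v\,\mathbb B$ plus an independent centred process. Lemma 3 therefore gives $g_n\to g$ pointwise.

*Step 2: a formula for the derivative.* Multiply $Y_j$ by $e^{\varepsilon\zeta/2}$ for each $j\in I_T$, keeping $\omega_j$ and $W_j$ fixed. This replaces $\xi_j$ by
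$$\xi_j^\zeta=\xi_j+(e^{\varepsilon\zeta/2}-1)Y_j/\varsigma,$$
and $h$ by an admissible array $h^\zeta$. The corresponding change of variables has weight $J_T(\zeta)$, where
$$\ln J_T(\zeta)=\frac12\sum_{j\in I_T}\big(\varepsilon\zeta+\xi_j^2-(\xi_j^\zeta)^2\big).$$
Expanding the square shows that $\ln J_T$ is $\varepsilon$ times the sum of an admissible array over $I_T$. It also shows that $\ln J_T\le\varepsilon\,|\sum_{I_T}(1-\xi_jY_j/\varsigma)|$. These summands are independent, centred and sub-exponential. Hence $\|\sup_\zeta J_T\|_r\le e^{LT}$ for each fixed $r$.

Fix a continuous probability density $\rho$ on $\mathbb R$, supported by $[-1,1]$. For $T'\le T$, let $\widehat k_{T'}(\zeta)$ maximize $X^\zeta[k]$ over $|k|\le K_{T'}$. Then $g_{n,T'}=\mathbb E\Psi_{T,T'}$, where
$$\Psi_{T,T'}=\varepsilon\int\rho(\zeta)J_T(\zeta)\,h^\zeta[\widehat k_{T'}(\zeta)]\,d\zeta .$$

Consider the faces of the walk with steps $(W_j^t,Y_j^2)$, $j\in I_{T'}$. As $\zeta$ increases, $\widehat k_{T'}(\zeta)$ jumps across each face $B$ at the root $\zeta_B$ of $X_B^\zeta=0$. The slope of the face containing a given $j$ is a min-max of slopes of intervals, so it is Lipschitz in $\pi$. It follows that $\Psi_{T,T'}$ is Lipschitz in $\pi$, with a random constant.

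At any fixed $\pi$, the faces are almost surely locally constant. Let a dot denote a partial derivative in $\pi$ at fixed $\zeta$. Implicit differentiation gives $\dot\zeta_B=-\dot X_B^{\zeta_B}/(\varepsilon\lambda W_B^t)$, and so
$$\dot\Psi_{T,T'}=\varepsilon\int\rho\,\big(\dot J_Th^\zeta+J_T\dot h^\zeta\big)[\widehat k_{T'}(\zeta)]\,d\zeta+\sum_{B\text{ face}}\rho(\zeta_B)J_T(\zeta_B)\frac{h_B^{\zeta_B}\dot X_B^{\zeta_B}}{\lambda W_B^t}.\tag{9}$$
We bound $\mathbb E|\dot\Psi_{T,T'}|$ uniformly in $\pi$ below. By Fubini's theorem, the increment of $g_{n,T'}$ along any segment is then the integral of $\mathbb E\nabla\Psi_{T,T'}$ along that segment.

*Step 3: short faces.* For $0<\delta\le1$, let $\Sigma_\delta$ be the sum of $|h_B^{\zeta_B}\dot X_B^{\zeta_B}|/W_B^t$ over the faces with $|B|\le\delta\varepsilon^{-2}$ and $|\zeta_B|\le1$. We claim that
$$\|\Sigma_\delta\|_{5/4}\le LT^L\delta^c .\tag{10}$$

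Cover $I_{T'}$ by at most $LT$ subintervals $I'$ of length $2\lceil\varepsilon^{-2}\rceil$, so that every such face is contained in one of them. It is then a face of the walk restricted to $I'$.

On $I'$, the $\vartheta_j$ are within $L\varepsilon$ of one of them, say $\bar\vartheta$. Let $\bar{\mathbb P}$ be the law under which $\bar\xi_j=(Y_j-\bar\vartheta\omega_j)/\varsigma$ is standard Gaussian given $(\omega,W)$. Under $\bar{\mathbb P}$, the triples $(\omega_j,Y_j,W_j)$, $j\in I'$, are i.i.d. Since $\sum_{I'}(\vartheta_j-\bar\vartheta)^2\le L$, each moment of $d\mathbb P/d\bar{\mathbb P}$ is bounded.

Define $\bar\eta_j$ like $\eta_j$, with $\bar\xi_j$ in place of $\xi_j$. Every admissible array satisfies
$$\sup_\zeta|A_B|\le LT\,H_B,\qquad H_B=|\bar\eta_B|+\varepsilon\sum_{j\in B}(1+|\bar\eta_j|).$$
If $|B|=k\le\varepsilon^{-2}$, each moment of $H_B/\sqrt k$ is bounded under $\bar{\mathbb P}$. We distinguish two cases.

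- If $k\ge10$, then $k/W_B^t$ has a bounded fourth moment. We bound the term of $B$ by $LT^2H_B^2/W_B^t$.
- If $k<10$, we use $\dot X_j^\zeta=2e^{\varepsilon\zeta}Y_j\dot Y_j-\dot\lambda W_j^t$. The sums $\sum_BY_j^2$ and $W_B^t$ are comparable when $|\zeta_B|\le1$, so the term of $B$ is at most
$$LT\,H_B\bigg(1+\frac{\sum_B(1+|\bar\xi_j|)}{\big(\sum_B(Y_j^2+W_j^t)\big)^{1/2}}\bigg).$$
Since $\bar{\mathbb P}(Y_j^2+W_j^t\le u)\le Lu$, the inverse of the denominator has bounded moments of every order below $2$.

Let $\varphi(B)$ be the relevant bound multiplied by $\mathbf 1\{|\zeta_B|\le1,\ k\le\delta\varepsilon^{-2}\}$. It is a symmetric function, and its $L^{7/4}(\bar{\mathbb P})$ norm is at most $LT^2$.

Given $W$, the event $|\zeta_B|\le1$ confines $\ln\sum_BY_j^2$ to an interval of length $2\varepsilon$. Its probability is at most the total variation distance between this variable and its translate by $2\varepsilon$. Applying Pinsker's inequality to $(Y_j)_{j\in B}$ and $(e^\varepsilon Y_j)_{j\in B}$, given $\omega$, bounds this distance by $L\varepsilon\sqrt k$.

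By Hölder's inequality, the quantities in Lemma 2 thus satisfy
$$\alpha_1+\alpha_{3/2}\le LT^3\sum_{k\le\delta\varepsilon^{-2}}k^{-1}(\varepsilon\sqrt k)^{1/7}\le LT^3\delta^{1/14}.$$
Apply Lemma 2, return to $\mathbb P$ by Hölder's inequality, and sum over the intervals $I'$. This proves (10).

*Step 4: reduction to a fixed window.* At most $LT$ faces are longer than $\varepsilon^{-2}$. Each contains one of at most $LT$ fixed blocks $B'$ of length $\lfloor\varepsilon^{-2}/2\rfloor$, and $\varepsilon^2W_{B'}^t$ has bounded negative moments of each fixed order. Combining this with (6), (10) for $\delta=1$, and the bound on $J_T$, we obtain
$$\|\dot\Psi_{T,T'}\|_{6/5}\le e^{LT}.\tag{11}$$

On $\Omega_T$, the functions $\Psi_{2T,2T}$ and $\Psi_{2T,T}$ coincide near $\pi$. By (8), (11) and Hölder's inequality, $g_{n,2T}-g_{n,T}$ has Lipschitz constant at most $Le^{LT-cT^3}$. Summing over powers of two gives
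$$\operatorname{Lip}(g_n-g_{n,T})\le r_T,\tag{12}$$
where $r_T$ does not depend on $n$ and tends to $0$ as $T\to\infty$. Taking pointwise limits also gives $\operatorname{Lip}(g-g_T)\le r_T$.

*Step 5: convergence in a fixed window.* Fix $T$ and let $\pi_n\to\pi$. We show that $\mathbb E\dot\Psi_{T,T}(\pi_n)$ has a limit that depends only on $\pi$.

Almost surely, there is no $\zeta$ for which (7) has three maximizers in $[-T,T]$. To see this, take three disjoint closed intervals with rational endpoints, in increasing order. At most one $\zeta$ equalizes the maxima over the first two. For this $\zeta$, the difference between the third maximum and the second contains an independent Gaussian increment, so it is almost surely nonzero. Call a *limit face* a pair $u_1<u_2$ of maximizers for the same $\zeta$.

By Skorokhod's representation, we may assume that the processes of Step 1 converge uniformly almost surely, together with $\varepsilon^2W^t[\lfloor u/\varepsilon^2\rfloor]\to u$. The integral in (9) then converges, because (7) has a unique maximizer for all but countably many $\zeta$.

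Every limit point of rescaled faces with lengths bounded away from zero is a limit face. Conversely, let $(u_1,u_2)$ be a limit face at $\zeta_0\in(-1,1)$. For $\zeta$ near $\zeta_0$ and large $n$, $\varepsilon^2\widehat k_T(\zeta)$ is near $u_1$ or near $u_2$. It is nondecreasing in $\zeta$, near $u_1$ just before $\zeta_0$, and near $u_2$ just after. Hence exactly one discrete face converges to $(u_1,u_2)$. Faces at $\zeta_0=\pm1$ do not matter, since $\rho(\pm1)=0$.

Weight the sum in (9) by a continuous function of $\varepsilon^2|B|$, with values in $[0,1]$, that vanishes on $[0,\delta/2]$ and equals $1$ on $[\delta,\infty)$. The weighted sum converges almost surely. The bounds leading to (11) give uniform integrability, so the expectations converge too. By (10), the omitted part has expectation at most $e^{LT}\delta^c$ in absolute value. Letting $\delta\to0$ proves the claim of this step.

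Convergence along every convergent sequence $\pi_n$ implies that $\mathbb E\nabla\Psi_{T,T}$ converges uniformly on $\Pi$ to a continuous field. Integrating along segments identifies this field with $\nabla g_T$. Thus $\operatorname{Lip}(g_{n,T}-g_T)\to0$, and (12) gives $\limsup_n\operatorname{Lip}(g_n-g)\le2r_T$. Letting $T\to\infty$ proves the last assertion. Uniform convergence follows from it and from pointwise convergence. ∎

## Appendix B. Proofs

### B.1. Notations and proof of (1)

Fix a coordinate $j$ and measure it in units of $\sigma/\sqrt n$. Write the block means as $Y_j+\Delta_i$, with $\sum_i\Delta_i=0$. The mean outside block $i$ is $Y_j-\Delta_i/\nu$, where $\nu=V-1$. By Cochran's theorem, $W_j=\sum_i\Delta_i^2/(V\nu)$ has the law $\chi_\nu^2/\nu$ and is independent of $Y_j$.

This coordinate contributes $-Y_j^2$ to the empirical risk and $2CW_j$ to the penalty. Its contribution to $\mathrm{crit}_{\mathrm{VFCV}}$ is
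$$\frac1V\sum_i\Big[(Y_j-\Delta_i/\nu)^2-2(Y_j-\Delta_i/\nu)(Y_j+\Delta_i)\Big]=-Y_j^2+(2+1/\nu)W_j .$$
This proves (1).

By symmetry we assume $\theta_j\ge0$. We write
$$S_m=\sum_{j\le m}(Y_j^2-\lambda W_j),\qquad \ell_m=\sum_{j\le m}\xi_j^2+\sum_{j>m}\theta_j^2,\qquad R_0(m)=\mathbb E\ell_m .$$
The risk of (1) is $R(\lambda)=\mathbb E\ell_{\widehat m}$. Passing to subsequences, we assume that $V$ is either constant (possibly infinite) or finite and tending to infinity.

### B.2. Localization

**Lemma 5.** *Let $\lambda$ lie in a small fixed neighbourhood of $2$, and let the integer $m$ satisfy $|1+f_n(m/D)-\lambda|\le L/D$. For every $r$, we have $|\widehat m-m|\le K_{T_n}$ with probability $1-O(D^{-r})$. Restricting the maximization in (1) to this window changes $\mathbb E\ell_{\widehat m}$ and $\mathbb ES_{\widehat m}$ by $O(D^{-r})$. These bounds are uniform in $V$.*

*Proof.* Let $l\ge K_{T_n}$. By (As), the mean of $S_{m+l}-S_m$ is at most $-cl\min(1,l/D)$, and its steps are uniformly sub-exponential. The same holds for $S_{m-l}-S_m$ after replacing $f_n$ by $\min(f_n,2)$, which makes this variable stochastically larger. Bernstein's inequality gives
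$$\mathbb P(S_{m\pm l}\ge S_m)\le\exp\big(-cl\min(1,l^2/D^2)\big).$$
For $l=K_{T_n}$, this is at most $\exp(-c(\ln D)^{3/2})$. The increments of $S$ and $\ell$ over $l$ steps have $L^2$ norm at most $lD^L$. Apply the Cauchy–Schwarz inequality and sum over $l$. ∎

### B.3. Proof of Thm. 2

Let $\mu=\lambda-2=2(C-1)\to0$. Put $m=\lfloor Df_n^{-1}(1+\mu)\rfloor$ and $x=m/D$, so that $f_n(x)=1+\mu+O(1/D)$. Then $S_{m+k}-S_m$ is the walk $X[k]$ of App. A.3, with $t=1$, $y=0$ and $z=O(\varepsilon^2)$.

The array $h_j=\xi_j^2-\vartheta_j^2\omega_j^2+\vartheta_0^2-1$ is admissible, and $\ell_{m+k}-\ell_m=h[k]-(f_n(x)-1)k$. By Lemma 5,
$$R(\lambda)=R_0(m)-(f_n(x)-1)\,\mathbb E\widehat k+\varepsilon^{-1}g_n(x,0,z)+o(1/D).\tag{13}$$
We compare each of the three terms with its value at $\mu=0$, where we write $m_0,x_0,z_0$. Below, $b$, $v$, $Q$ and $\Gamma=2-\kappa$ are evaluated at $\pi=(1,0,0)$, unless their dependence on $x$ is shown.

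**The risk of the central model.** Since $R_0(j)-R_0(j-1)=1-f_n(j/D)$,
$$R_0(m)-R_0(m_0)=(1+o(1))\frac{\mu^2}{2a}+O(|\mu|+1/D).\tag{14}$$

**The bias of the selected dimension.** Let $X^\pm$ be the local walks centred at $m\pm1$, with the same $\lambda$. By Lemma 5, the expected maxima of $X^-$, $X$ and $X^+$ differ only through $\mathbb ES_{m\pm1}-\mathbb ES_m=O(1/D)$, up to negligible errors.

Build the three walks from the same variables $(\omega_j,\xi_j,W_j)$. Evaluating $X^\pm$ at the maximizer of $X$ gives
$$\mathbb E(X^\pm-X)[\widehat k]\le L/D .$$
By Taylor's formula,
$$X_j^\pm-X_j=\pm D^{-1}f_n'(x)(1+\tilde h_j)+O(D^{-2})(1+|\xi_j|),$$
where
$$\tilde h_j=\frac{f_n'(x+j/D)}{f_n'(x)}\Big(\omega_j^2+\frac{\omega_j\xi_j}{\vartheta_j}\Big)-1 .$$
Using both signs, we get $\mathbb E\widehat k+\mathbb E\tilde h[\widehat k]=O(1)$.

The array $\tilde h$ is admissible. At $(1,0,0)$ it has $d=-\beta b$, and its limiting covariance with $X_0$ is $2+\kappa=4-\Gamma$. Proposition 4 gives
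$$\varepsilon\,\mathbb E\widehat k\longrightarrow Q\Big(\beta-\frac{4(4-\Gamma)}v\Big).\tag{15}$$

**The local cost of selection.** For $h$ we have $d=b$, so (5) reads
$$g(x,0,z)=Q(x)\Big(1+\frac{4\Gamma(x)}{v(x)}\Big)+\frac{z^2}{2b(x)} .$$
Here, with $f=f(x)$ and $1/\nu$ replaced by its limit,
$$b(x)=-f'(x),\qquad v(x)=2+4f+\kappa f^2+\frac{2(1+f)^2}\nu,\qquad \Gamma(x)=2-\kappa f^2 .$$
Use $f$ as the variable. At $f=1$, the derivatives of these three functions are $\beta b$, $v-\Gamma$ and $2\Gamma-4$. Since $Q$ is proportional to $v^{2/3}b^{-1/3}$, the derivative of $g$ is
$$g'=Q\Big[-\frac\beta3\Big(1+\frac{4\Gamma}v\Big)+\frac{2(v-\Gamma)(v-2\Gamma)}{3v^2}+\frac{8\Gamma-16}v\Big].$$
Moreover, $\partial_zg(1,0,0)=0$. The Lipschitz assertion of Prop. 4 now yields
$$g_n(x,0,z)-g_n(x_0,0,z_0)=\mu g'+o(|\mu|+\varepsilon^2).\tag{16}$$

**The expansion.** By (15) and (16), the coefficient of $\mu/\varepsilon$ in $R(\lambda)-R(2)$ is
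$$g'-Q\Big(\beta-\frac{4(4-\Gamma)}v\Big)=-\frac43\,Q\Big(1+\frac\Gamma v\Big)\Big(\beta-\frac12-\frac\Gamma v\Big).$$
Also, $Q/\varepsilon=(2v^2)^{1/3}a^{-1/3}\,\mathbb E\mathsf Z^2$. Since $|\mu|D^{1/3}\le D\mu^2+D^{-1/3}$, equations (13)–(16) give
$$R(\lambda)-R(2)=\frac{\mu^2}{2a}-\frac{G_V(\beta-\beta_V)\,\mu}{a^{1/3}}+o(D\mu^2+D^{-1/3}),$$
which is (3).

**Factors far from one.** Fix a small $\delta>0$ and let $|\lambda-2|\ge\delta$. The selected dimension is nonincreasing in $\lambda$. Lemma 5 at $2\pm\delta$ thus gives $|\widehat m-D|\ge c_\delta D$ with probability tending to one.

The increments of $\ell$ are at most $\xi_j^2-\omega_j^2$ for $j\le D$, and at least this large for $j>D$. They differ from these centred variables by a fixed amount once $|j-D|\ge c_\delta D/2$. Maximal inequalities then give two facts:

- $\mathbb E\max_k(\ell_{m_0}-\ell_k)=O(\sqrt D)$;
- with probability tending to one, $\ell_k-\ell_{m_0}\ge c'_\delta D$ for all $|k-D|\ge c_\delta D$.

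Since $R(2)=R_0(m_0)+O(D^{1/3})$ by (13), we obtain, for large $n$,
$$R(\lambda)-R(2)\ge c'_\delta D/2 .\tag{17}$$

Hence every near-minimizer satisfies $C\to1$. By (3), it then satisfies $C-1=O(D^{-2/3})$. Completing the square in (3) proves the remaining assertions. ∎

### B.4. Proof of Prop. 1

Take $\lambda=2$ and $x=x_0$. We keep $\lambda$ fixed as $y$ varies by choosing
$$z(y)=\varepsilon^{-1}(1-y)(1-f_n(x_0)).$$
Both $z(y)$ and $z'(y)$ are $O(\varepsilon^2)$.

Let $F(y,t)=\mathbb EX[\widehat k]$. The maximizer is almost surely unique, so we may differentiate with $\widehat k$ held fixed:
$$\partial_yF(0,t)=\mathbb E(\xi^2-\vartheta^2\omega^2)[\widehat k],\qquad \partial_tF(y,t)=-2\,\mathbb E(W-1)[\widehat k].$$
By Lemma 5,
$$R_{\mathrm{pen}}(1,V)-R_{\mathrm{Mal}}=\partial_y\big(F(y,1)-F(y,0)\big)\big|_{y=0}+O(D^{-r})\tag{18}$$
for every $r$.

The event $\{\widehat k=k\}$ depends only on the signs of the partial sums taken to the left and to the right of $k$. It is therefore invariant when all the pairs $(Y_j^2,W_j^t)$ with $j\le k$ are multiplied by one constant. For $t>0$ and large $\nu$, the score of this rescaling at one index is
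$$\tau_j=\frac12\Big(\frac{\xi_jY_j}\varsigma-1\Big)+\frac\nu{2t}(W_j-1)+\frac{1-t}t\,e_j,$$
as one checks on the Gaussian and gamma densities. Invariance gives $\mathbb E\big[\mathbf 1_{\{\widehat k=k\}}\sum_{j\le k}\tau_j\big]=0$, where the sum is taken within the window.

Sum over $k$ and use $\mathbb E\tau_j=0$. We get $\mathbb E\tau[\widehat k]=0$, and hence the exact identity
$$F(y,1)-F(y,0)=\frac2\nu\int_0^1\mathbb E\,h^{(t)}[\widehat k]\,dt,\qquad h_j^{(t)}=t\Big(\frac{\xi_jY_j}\varsigma-1\Big)+2(1-t)e_j .\tag{19}$$

The array $h^{(t)}$ is admissible with $d=0$. Since $\nu\to\infty$, its limiting covariance with $X_0$ at $x=1$ is $4t$. Thus $g(1,y,z)=16\,t\,Q/v$, where
$$b=(1-y)|f'(1)|,\qquad v=\kappa(1-y)^2+4(1-y^2)+2(1+y)^2 .$$
At $y=0$, the logarithmic derivative of $Q/v$ in $y$ is $\frac13-\frac{2\Gamma}{3v}=\frac23(1-\beta_\infty)$, with $\Gamma=2-\kappa$.

Proposition 4 applies along every convergent sequence $t_n$, so its conclusion is uniform in $t$. Taking difference quotients in (19), the derivative in (18) is therefore
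$$(1+o(1))\,\frac{32\,Q}{3v\,\nu\varepsilon}\,(1-\beta_\infty).$$
Since $v+\Gamma=8$ when $V=\infty$, this is equivalent to the right-hand side of (4). This proves (4) when $V$ is bounded by a power of $D$. For arbitrary $V$, it proves (4) up to an additive $O(D^{-r})$.

It remains to remove this additive error for arbitrarily large $V$. Identity (19) also holds for the unrestricted maximizer over $\{0,\dots,n\}$, for which (18) is exact. So it suffices to show that, uniformly in $t$ and small $y$, localization changes the $y$-derivative of $\mathbb Eh^{(t)}[\widehat k]$ by $O(1)$.

Enlarge the window by successive doublings, from half-width $l$ to $2l$, starting at $l=K_{T_n}$ and intersecting with the set of models. Each difference of expectations involves at most $4l$ coordinates. Write it as an integral over $(\omega,Y,W)$, so that $y$ enters only through $h^{(t)}$ and the Gaussian density.

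The differentiated integrand has $L^2$ norm at most $(lD)^L$, and it vanishes unless the two maximizers differ. The tail bound in the proof of Lemma 5 holds uniformly in $t$ and small $y$. By the Cauchy–Schwarz inequality, the sum of these derivatives is $O(D^{-r})$. ∎

### B.5. Proof of Thm. 1

By (1), $R_{\mathrm{CV}}(V)=R_{\mathrm{pen}}\big(1+\frac1{2(V-1)},V\big)$. Add (3) and (4), and use $G_V\to G_\infty$, $\beta_V\to\beta_\infty$ and $D^{1/3}/V\le D/V^2+D^{-1/3}$. This gives (2).

Since $n\ge2D$, it follows that $R_{\mathrm{CV}}(n)=R_{\mathrm{Mal}}+o(D^{-1/3})$. By (13) and (17), a bounded $V$ has a risk larger than $R_{\mathrm{Mal}}+cD$, so it cannot be optimal. The other assertions follow by minimizing the quadratic function of $1/(V-1)>0$ in (2). ∎

### B.6. Proof of Thm. 3

In this example, $n=D^{p+o(1)}$, $f_n(D^{-1/2})=D^{p/2+o(1)}$, and $f_n(x)\to x^{-p}$ locally uniformly on $(0,\infty)$.

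Fix $K\in\{2,4\}$ and a small $\delta>0$. If $j\le(K^{-1/p}-\delta)D$, then $f_n\ge K+c$ on the block ending at $j$. The $\omega_i$ are bounded below, so a Chernoff bound shows that the sum in step 1 of Algorithm 1 is nonpositive with probability at most
$$\exp\big(-c\sqrt j\,f_n(j/D)\big)\le\exp(-cD^{1/4}).$$
At $j=\lceil(K^{-1/p}+\delta)D\rceil$, this sum is positive with probability at most $\exp(-c\sqrt D)$. Thus $j_K/D\to K^{-1/p}$.

Where $f_n=2$, we have $\mathbb EY_i^2=3$ and $\mathbb EY_i^4=19+4\kappa$. Rosenthal's inequality and a union bound over the blocks then show that $\widehat\kappa$ is consistent.

We obtain an event $\Omega$, of probability $1-O(D^{-r})$ for every $r$, on which
$$\widehat C=C^\star+o(D^{-2/3}),\qquad \widehat V=(1+o(1))V^\star,$$
with deterministic error terms. The event $\Omega$, and the values of $\widehat C$ and $\widehat V$ on it, depend only on coordinates $j\le(1-c)D$.

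Except with probability $O(D^{-r})$, every tuning allowed on $\Omega$ selects a dimension within $D^{3/4}$ of $D$. This follows from Lemma 5, monotonicity in $\lambda$, and a union bound over $V\le n$.

The algorithm always uses $\lambda\ge2$. Its selected dimension is thus at most the one selected with $\lambda=2$ and the same folds, and its loss has moments bounded by powers of $D$. The exceptional events therefore contribute $o(1/D)$ to the risk.

Once the selection is restricted to $|m-D|\le D^{3/4}$, the difference $\ell_{\widehat m}-\ell_{m_0}$ depends only on the tuning and on the coordinates in that window. These coordinates are independent of those that determine the tuning on $\Omega$. Conditioning on the latter and applying Thms. 1 and 2 completes the proof. ∎
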